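# IDENTIFICATION OF GRAMMARS BY A SINGLE TRANSITION

Claude

*Autonomous unpublished manuscript*

*Abstract: Collet, Galves and Lopes proved that maximum likelihood recovers the incidence matrix of a subshift of finite type from a sample of a Gibbs state with known potential. We deduce this theorem in a few lines from the inequality which defines a Gibbs state, and obtain an exponential bound on the probability of error. The proof uses no ergodic theorem, martingale or transfer operator, and it treats all wrong grammars alike. We also give elementary proofs of their two theorems on minimum entropy identification.*

*key words: identification of grammars, Gibbs states, maximum likelihood, forbidden transitions.*
*AMS Subject Classification: 37D35, 37B10, 62F12*
*Condensed title: Identification by a single transition*

## 1. INTRODUCTION

This paper gives a short proof of the main theorem of Collet, Galves and Lopes 1995, which is Theorem A below. A string of symbols is drawn from a Gibbs state. An observer knows the potential, but does not know which symbols may follow which. The theorem says that if she chooses the rules under which her sample is most probable, she is eventually right.

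We first recall where the question comes from and how it has been answered. The mathematics starts in Section 2 and does not depend on this discussion.

The model describes a child learning a language. The table of allowed transitions stands for the grammar, and the potential stands for the prosody. The child hears only correct speech, as in the learning from positive examples of Gold 1967. A grammar which forbids too much will one day be contradicted by what she hears. A grammar which merely allows too much is never contradicted, and this is the difficulty.

The original proof follows this division. Grammars of the first kind are excluded by the Ergodic Theorem. Those of the second kind are excluded by showing that the pressure increases strictly with the grammar, using the leading eigenfunctions and eigenmeasures of Ruelle's transfer operators.

Standard theory offers two shortcuts. One can get the strict inequality from the uniqueness of equilibrium states (Bowen 1975); McGoff, Mukherjee and Nobel 2022 use this uniqueness in a related Bayesian problem. Or one can argue that Gibbs states are ergodic, that distinct ergodic measures are mutually singular, and that the likelihood ratio of singular measures tends to zero by martingale convergence. Both arguments are brief because the theorems they quote do the work. See also Caines 1975 for martingale methods in finite families of processes, and Chazottes, Floriani and Lima 1998 for identification by relative entropy.

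Our proof removes the division into two kinds. Two distinct grammars disagree on some transition. A sample on which the wrong grammar does at least as well as the true one is possible under both, so it avoids this transition. The probability of these samples can be bounded using either of the two measures, and we use the one which allows the transition. Under that measure, avoiding the transition is exponentially unlikely.

Both ingredients are classical. Bounding the error of a likelihood test by the overlap of two laws is standard in Statistics (cf. Kraft 1955). The avoidance estimate is the usual argument of repeated trials for Markov chains. The closest version we know is in Huss, Sava and Woess 2010 (Lemma 2.1 and the proof of Theorem 2.4), where it shows that forbidding a word lowers the entropy. Our contribution is the observation that these two facts suffice for the whole theorem.

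Section 3 contains the complete proof of Theorem A. Sections 4 and 5 are not needed for it. They treat the other two theorems of Collet, Galves and Lopes in the same elementary way.

## 2. DEFINITIONS AND RESULTS

Let $\Lambda$ be a finite set, the lexicon. We assume $|\Lambda|\ge 2$, since otherwise there is nothing to identify. A *grammar* is a matrix $G$ of zeros and ones, indexed by $\Lambda$, some power of which has only positive entries. The set $\mathcal G$ of grammars is finite, so we can fix $k\geq1$ such that $G^k$ has only positive entries for every $G\in\mathcal G$.

We say that $G$ *allows* the transition $ab$ if $G(a,b)=1$, and *forbids* it otherwise. We write $G<G'$ if $G\ne G'$ and $G'$ allows every transition allowed by $G$. A finite word or an infinite string is *$G$-admissible* if $G$ allows each pair of consecutive symbols in it. The language $L(G)\subset\Lambda^{\mathbb N}$ consists of the $G$-admissible strings. Since $G$ has no zero row, every $G$-admissible word begins some string of $L(G)$.

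The sample of length $n$ of a string $\underline x$ is $S_n(\underline x)=x_0\cdots x_{n-1}$. We denote by $[w]$ the set of strings beginning with the word $w$. For a measure $\mu$ and $B\subset\Lambda^n$ we put $\mu[B]=\sum_{w\in B}\mu[w]$.

A *potential* is a Hölder continuous function $\phi:\Lambda^{\mathbb N}\to\mathbb R$. We write $\phi_n=\sum_{j=0}^{n-1}\phi\circ\sigma^j$, where $\sigma$ is the shift. The *Gibbs state* $\mu_\phi^G$ is the unique shift invariant probability measure on $L(G)$ for which there are constants $C\geq1$ and $P=P(\phi,G)$ such that

$$C^{-1}e^{\phi_n(\underline x)-nP}\ \le\ \mu_\phi^G[S_n(\underline x)]\ \le\ C\,e^{\phi_n(\underline x)-nP}\qquad(\underline x\in L(G),\ n\ge1). \tag{1}$$

Its existence and uniqueness (Bowen 1975, Theorem 1.2) are needed to state the problem. We use nothing about it beyond this definition. Note that $\mu^G_\phi[w]>0$ if and only if $w$ is $G$-admissible.

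The **Maximum Likelihood set** $\mathcal M_\phi^n(\underline x)$ is the set of grammars $F\in\mathcal G$ which maximize $\mu_\phi^F[S_n(\underline x)]$. We keep the letters which the theorems have in Collet, Galves and Lopes 1995.

**Theorem A.** *Let $\phi$ be a potential and $G$ a grammar. For $\mu_\phi^G$ almost every $\underline x$ we have $\mathcal M_\phi^n(\underline x)=\{G\}$ for all large $n$. Moreover, there are $K>0$ and $0<\rho<1$ such that for all $n\geq 1$*

$$\mu_\phi^G\big(\{\underline x:\mathcal M_\phi^n(\underline x)\ne\{G\}\}\big)\le K\rho^n .$$

The first assertion is the original theorem. The second controls the error of a learner who must decide after finitely many symbols.

The other procedure is based on the Kolmogorov-Sinai entropy

$$h(\mu)=\lim_{n\to\infty}-\frac1n\sum_{w\in\Lambda^n}\mu[w]\log\mu[w].$$

Among the grammars $F$ for which $S_n(\underline x)$ is admissible, those which minimize $h(\mu_\phi^F)$ form the **Minimum Entropy set** $\mathcal E_\phi^n(\underline x)$. This procedure also succeeds when the potential is small.

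**Theorem C.** *There is $r>0$ with the following property. If $\phi$ is a potential with $\|\phi\|_\infty<r$ and $G$ is a grammar, then for $\mu_\phi^G$ almost every $\underline x$ we have $\mathcal E_\phi^n(\underline x)=\{G\}$ for all large $n$.*

The original statement makes the stronger assumption that the Hölder norm is small. A large potential, on the other hand, can lead the learner to any prescribed larger grammar.

**Theorem D.** *For every grammar $G'$ there is a potential $\phi$ such that $\mathcal E_\phi^n(\underline x)=\{G'\}$ for all $\underline x\in L(G')$ and all $n\ge1$. In particular, if $G<G'$, then for $\mu_\phi^G$ almost every $\underline x$ these sets contain $G'$ and do not contain $G$.*

The last sentence gives the original statement.

## 3. PROOF OF THEOREM A

Let $A_n(ab)$ be the set of words of length $n$ in which the transition $ab$ does not occur.

**Lemma 1.** *If a grammar $F$ allows $ab$, then $\mu_\phi^F[A_n(ab)]$ tends to zero exponentially fast.*

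**Proof.** Write $\mu=\mu_\phi^F$ and $m=k+1$. Let $w$ be an $F$-admissible word of length $n$. From its last symbol we can reach $a$ in $k$ allowed steps, and then go to $b$. So there is a word $v$ of length $m$, ending in $ab$, such that $wv$ is admissible. Apply (1) at times $n$ and $n+m$ to the same string of $L(F)\cap[wv]$. This gives

$$\mu[wv]\ge\delta\,\mu[w],\qquad\text{where }\ \delta=C^{-2}e^{m(\min\phi-P)}>0 .$$

Thus the continuations of $w$ of total length $n+m$ which avoid $ab$ have mass at most $(1-\delta)\mu[w]$. Summing over the admissible $w\in A_n(ab)$, we get

$$\mu[A_{n+m}(ab)]\le(1-\delta)\,\mu[A_n(ab)].$$

Hence $\mu[A_n(ab)]\le(1-\delta)^{\lfloor (n-1)/m\rfloor}$. ∎

We now prove the theorem. Fix a grammar $G'\neq G$, write $\mu=\mu_\phi^G$ and $\mu'=\mu_\phi^{G'}$, and let

$$B_n(G')=\{w\in\Lambda^n:\ 0<\mu[w]\le\mu'[w]\}.$$

Choose a transition $ab$ allowed by exactly one of $G$ and $G'$. The words of $B_n(G')$ are admissible for both grammars, so $B_n(G')\subset A_n(ab)$. Since also $\mu[B_n(G')]\le\mu'[B_n(G')]$, we have

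$$\mu[B_n(G')]\ \le\ \min\big\{\mu[A_n(ab)],\ \mu'[A_n(ab)]\big\}. \tag{2}$$

The right side is exponentially small by Lemma 1, applied to whichever grammar allows $ab$.

If $\underline x\in L(G)$ and $\mathcal M_\phi^n(\underline x)\ne\{G\}$, then some $G'\ne G$ maximizes the likelihood, so $S_n(\underline x)\in B_n(G')$. Summing (2) over the finitely many $G'\ne G$ gives the bound $K\rho^n$. By the Borel-Cantelli Lemma, almost surely $\mathcal M_\phi^n(\underline x)\ne\{G\}$ for only finitely many $n$. This proves Theorem A. ∎

**Remark.** We did not use shift invariance, nor the fact that $\mu$ and $\mu'$ have the same potential. The theorem therefore remains true if each grammar comes with its own known potential.

## 4. PROOF OF THEOREM C

We record two consequences of (1), valid for any grammar $F$. For each $F$-admissible word $w$ of length $n$ choose any $\underline x^w\in L(F)\cap[w]$. Summing (1) over these words gives

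$$C^{-1}e^{nP(\phi,F)}\le\sum_w e^{\phi_n(\underline x^w)}\le C\,e^{nP(\phi,F)}. \tag{3}$$

Next take logarithms in (1), integrate against the invariant measure $\mu_\phi^F$, divide by $n$ and let $n\to\infty$. This gives

$$h(\mu_\phi^F)=P(\phi,F)-\int\phi\,d\mu_\phi^F. \tag{4}$$

The next lemma is Proposition 3 of Collet, Galves and Lopes 1995, the step for which they use transfer operators. For $\phi=0$ it is classical (Lind and Marcus 1995, Corollary 4.4.9). It too follows from Lemma 1.

**Lemma 2.** *If $G<G'$, then $P(\phi,G)<P(\phi,G')$.*

**Proof.** Let $\mu,C,P$ and $\mu',C',P'$ be the measures and constants in (1) for $G$ and $G'$. Let $w$ be a $G$-admissible word of length $n$. Applying (1) for both grammars to the same string of $L(G)\cap[w]$, we get $\mu[w]\le CC'e^{n(P'-P)}\mu'[w]$. Choose $ab$ allowed by $G'$ and forbidden by $G$, and sum over $w$. Then

$$1\le CC'e^{n(P'-P)}\mu'[A_n(ab)].$$

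The last factor tends to zero by Lemma 1, so $P'>P$. ∎

Since $\mathcal G$ is finite, we can choose $r>0$ such that $P(0,G')-P(0,G)\ge4r$ whenever $G<G'$. Let $\|\phi\|_\infty<r$. For every grammar $F$, (3) gives $|P(\phi,F)-P(0,F)|\le\|\phi\|_\infty$, and then (4) gives

$$|h(\mu_\phi^F)-P(0,F)|<2r .$$

Hence $h(\mu_\phi^G)<h(\mu_\phi^{G'})$ whenever $G<G'$.

By Lemma 1, $\mu_\phi^G$ almost every $\underline x\in L(G)$ contains all the transitions allowed by $G$. For such an $\underline x$ and large $n$, the grammars which admit $S_n(\underline x)$ are exactly $G$ and the grammars $G'>G$. Among them $G$ is the only one with minimal entropy. This proves Theorem C. ∎

## 5. PROOF OF THEOREM D

We borrow from Collet, Galves and Lopes 1995 the idea of rewarding a periodic orbit of $G'$ so as to make the entropy small. Their Lemma 8 compares $G'$ with one smaller grammar. To place $G'$ in the Minimum Entropy set we must compare it with all its competitors, and we design the potential for this.

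Put $\ell=2k+1$. Since $G'$ is irreducible, there is a periodic string $\underline y\in L(G')$ which contains every transition allowed by $G'$. Let $q\ge\ell$ be a multiple of its period. Let $U$ be the set of strings $\underline x$ for which the word $x_0\cdots x_q$ satisfies at least one of the following conditions:

(i) it contains a transition forbidden by $G'$;

(ii) it contains every transition allowed by $G'$, and $x_q=x_0$.

For $E>0$ let $\phi=E\,\mathbf 1_U$. This function depends on finitely many coordinates, so it is a potential.

**Lemma 3.** *For every grammar $F\ne G'$ and every $E>0$ we have $h(\mu_\phi^F)\ge(\log2)/\ell$.*

**Proof.** Choose a transition $ab$ allowed by $F$, taking one forbidden by $G'$ if there is one. For each $c\in\Lambda$ there is an $F$-admissible loop of length $\ell$ which goes from $a$ to $b$ in one step, to $c$ in $k$ more steps, and back to $a$ in $k$ more. Take two such loops with different $c$, and let $Z\subset L(F)$ be the set of their infinite concatenations. The strings of $Z$ have $2^j$ distinct prefixes of length $j\ell$.

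Let $M$ be the maximum of $\phi$ on $L(F)$. We claim that $\phi(\sigma^i\underline z)=M$ for all $\underline z\in Z$ and $i\ge0$. If $G'$ forbids $ab$, this holds by (i), because any $q$ consecutive transitions of $\underline z$ include $ab$. Otherwise $F<G'$. Then no string of $L(F)$ satisfies (i) or (ii), so $\phi$ vanishes on $L(F)$ and the claim holds again.

Now (3) gives $2^je^{j\ell M}\le Ce^{j\ell P(\phi,F)}$ for all $j\geq1$. Therefore $P(\phi,F)\ge M+(\log 2)/\ell$, and the lemma follows from (4). ∎

**Lemma 4.** *The entropy $h(\mu_\phi^{G'})$ tends to zero as $E\to\infty$.*

**Proof.** Write $\mu=\mu_\phi^{G'}$ and $\epsilon=\mu(\{\underline x:x_q\ne x_0\})$. Every shift of $\underline y$ satisfies (ii), so (3) gives $P(\phi,G')\ge E$. Every string of $U\cap L(G')$ has $x_q=x_0$, so $\mu(U)\le1-\epsilon$. By (4),

$$\log|\Lambda|\ \ge\ h(\mu)\ \ge\ E-E\mu(U)\ \ge\ E\epsilon .$$

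Thus $\epsilon\to0$ as $E\to\infty$. By the chain rule and stationarity, $h(\mu)$ is at most the conditional entropy $H(x_q\mid x_0)$. Given $x_0$, we can specify $x_q$ by saying whether it differs from $x_0$ and, if so, what it is. This gives Fano's inequality

$$H(x_q\mid x_0)\le-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)+\epsilon\log|\Lambda|,$$

whose right side tends to zero. ∎

For $E$ large enough, Lemmas 3 and 4 show that $G'$ is the only minimizer of $h(\mu_\phi^F)$ over all $F\in\mathcal G$. Since $G'$ admits every sample of every string of $L(G')$, Theorem D follows. ∎
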